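\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{maintheorem}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title[Computational transition in locally defined classes]{Computational Transition for Periodic Trees\\ and Locally Defined Graph Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The hardcore model gives each independent set $I$ of a graph the weight $\lambda^{|I|}$. On graphs of maximum degree $d$ its partition function is known to be hard to approximate whenever the model has more than one Gibbs measure on the $d$-regular tree. We show that this requires neither regularity nor a symmetry between the phases. If $T$ is the universal cover of any finite graph and the model on $T$ has more than one Gibbs measure, then it is NP-hard to approximate the partition function within an exponential factor, even on graphs that look like subtrees of $T$ up to any fixed scale.

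We deduce this from a dichotomy for every class of bounded degree graphs defined by finitely many forbidden induced subgraphs. At each fixed fugacity, either the Glauber dynamics mixes in polynomial time on the whole class, or it needs exponential time in the worst case and approximating the partition function within an exponential factor is NP-hard. The hard fugacities form an open set, so mixing is polynomial at every transition point.
\end{abstract}
\maketitle

\section{Introduction}

The hardcore model on a finite graph $G$ with fugacity $\lambda>0$ chooses an independent set $I$ with probability $\lambda^{|I|}/Z_G(\lambda)$. The normalization $Z_G(\lambda)$ is the partition function. On the infinite $d$-regular tree $\mathbb T_d$ the model has a unique Gibbs measure if and only if
\[
\lambda\le\lambda_c(d)=\frac{(d-1)^{d-1}}{(d-2)^d},
\]
see \cite{Kelly}. Sly \cite{Sly} proved that, unless NP$=$RP, there is no FPRAS for $Z_G(\lambda)$ on graphs of maximum degree $d$ when $\lambda$ is slightly above $\lambda_c(d)$. This was extended to all $\lambda>\lambda_c(d)$ in \cite{GGSVY,GSV,SS}, and Sly and Sun \cite{SS} excluded even approximations within an exponential factor.

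These results concern one tree and one local constraint on the input, the degree bound. We prove that non-uniqueness implies hardness for every periodic tree, and we identify the computational transition under any finite list of local constraints.

Call a tree \emph{periodic} if it is the universal cover of a finite connected graph. Let $\cC_r(T)$ be the class of finite graphs in which every connected induced subgraph with at most $r$ vertices is isomorphic to a subtree of $T$.

\begin{maintheorem}\label{t:tree}
Let $T$ be a periodic tree on which the hardcore model with fugacity $\lambda$ has more than one Gibbs measure. For every $r$ there is $c>0$ such that it is NP-hard to approximate $Z_G(\lambda)$ within a factor $e^{cn}$ for $n$-vertex graphs $G\in\cC_r(T)$.
\end{maintheorem}

The case $T=\mathbb T_d$ gives the known hardness for maximum degree $d$ and all $\lambda>\lambda_c(d)$. On a general periodic tree no symmetry exchanges the two extreme Gibbs measures. They may have different free energies, and the weaker one need not be stable under perturbation. Theorem~\ref{t:tree} covers these cases as well. It rests on the following dichotomy, in which short cycles are also allowed.

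\begin{maintheorem}\label{t:dich}
Let $d\ge3$, let $\mathcal F$ be a finite set of graphs, and let $\cC$ be the class of graphs of maximum degree at most $d$ with no induced subgraph in $\mathcal F$. There is an open set $\Lambda\subseteq(0,\infty)$ with the following properties.
\begin{enumerate}
\item[(i)] For each fixed $\lambda\notin\Lambda$ the Glauber dynamics has mixing time $n^{O(1)}$ on all $n$-vertex graphs in $\cC$. If $\lambda$ is polynomial time computable, $Z_G(\lambda)$ has an FPRAS on $\cC$.
\item[(ii)] For each fixed $\lambda\in\Lambda$ there is $c>0$ such that it is NP-hard to approximate $Z_G(\lambda)$ within a factor $e^{cn}$ on $\cC$, and the mixing time is at least $e^{cn}$ for infinitely many graphs in $\cC$.
\end{enumerate}
\end{maintheorem}

In such a class, therefore, any superpolynomial lower bound for the Glauber dynamics implies NP-hardness. Unless NP$=$RP, no algorithm gives an FPRAS on the class at a fugacity where this one Markov chain fails. The set $\Lambda$ is described in Section~\ref{s:main} by the divergence of a susceptibility.

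\subsection{Background and Previous Results}

For maximum degree $d$ and $\lambda<\lambda_c(d)$, Weitz \cite{Weitz} gave a deterministic approximation scheme, and Anari, Liu and Oveis Gharan \cite{ALO} proved rapid mixing. Chen, Chen, Yin and Zhang \cite{CCYZ} proved polynomial mixing at $\lambda_c(d)$ itself. Since $\Lambda$ is open, Theorem~\ref{t:dich} gives polynomial mixing at every boundary point of $\Lambda$ in every class, though without an explicit exponent. Recently Ju, Liu and Yin \cite{JLY} determined the window around $\lambda_c(d)$ in which mixing stays polynomial, and proved hardness at distance $n^{-1/2+\xi}$ above $\lambda_c(d)$.

The hardness proofs in \cite{DFJ,Sly,GGSVY,GSV,SS} use nearly regular bipartite gadgets with two symmetric phases, whose marginals are known from the tree. The slow mixing theorem of Mossel, Weitz and Wormald \cite{MWW} was the evidence that led to \cite{Sly}, but the reduction needed much more than slow mixing. Here slow mixing suffices, and the phases are never identified. This is useful because on variants of the regular tree non-uniqueness need not even be monotone in $\lambda$ \cite{BHW}.

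The closest result on forbidden subgraphs is due to Jerrum \cite{Jerrum}. A \emph{subdivided claw} is a tree with exactly three leaves. He proved that on bounded degree graphs with no induced copy of a fixed subdivided claw, the mixing time is $O(n\log n)$ for every $\lambda$ \cite[Theorem 16]{Jerrum}. He also showed that if the forbidden graphs are connected and none is a path or a subdivided claw, then mixing is exponentially slow for large $\lambda$. Theorem~\ref{t:dich} treats every fugacity in these remaining classes, and its lower bound applies to all algorithms.

\subsection{Proof Techniques}

A local constraint cannot prevent us from joining graphs by long paths, provided the paths are attached to the ends of long pendant paths. We call these ends \emph{ports}. A joining path acts as a weak interaction whose sign depends on its parity. The dichotomy is decided by whether the covariance matrix of the port spins is bounded over the class.

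If it is bounded, we observe the configuration near randomly chosen vertices in a way that turns them into ports. By exchangeability, the variance lost at the $k$th observation is controlled by an average over $k$ ports. It is thus an $O(1/k)$ fraction of the total, and the overall loss is polynomial. This argument belongs to the framework of spectral independence and localization \cite{ALO,CE}, and one step borrows the tilt used in the field dynamics \cite{CFYZ}.

If the covariance is large, we wire many copies of one graph at random so as to reinforce the top eigenvector. The wiring is planted, in the sense of \cite{AC,KZ}, which makes the local statistics of balanced configurations explicit. Expanding a square, as in the Bochner method \cite{BCDP}, shows that the Gibbs measure cannot have these statistics. A first order phase transition results. As in \cite{Sly,SS}, we then reduce from Max-Cut, using gadgets of constant size.

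For Theorem~\ref{t:tree} it remains to find a bottleneck. We do this on random lifts, where extremality of a Gibbs measure replaces the usual optimization in the second moment. Non-reconstruction was used in this way for the Potts model in \cite{CGGRSV}.

\subsection{Preliminaries}

We identify an independent set with its indicator $\sigma\in\{0,1\}^V$, and in the proofs we allow fugacities to depend on the vertex. The Glauber dynamics resamples the spin at a uniformly chosen vertex. For $X\subseteq V$ put
\[
\cE_X(f)=\sum_{u\in X}\E\Var(f\mid\sigma_{V\setminus u}),\qquad \cE=\cE_V .
\]
An inequality $\Var f\le\gamma\,\cE(f)$ for all $f$ gives mixing time $O(n^2\gamma)$. Polynomial mixing on a class closed under induced subgraphs gives an FPRAS by self-reducibility \cite{JVV}. In the other direction, suppose that the dynamics can pass between two sets only through a third, whose weight is at most $e^{-cn}$ times that of each of the two. Then the mixing time is $e^{\Omega(n)}$. We call this a \emph{bottleneck}.

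If $|X|$ and the degrees are bounded, and the fugacities are bounded away from $0$ and $\infty$, then
\begin{equation}\label{e:delete}
\E\big(f(\sigma)-f(\sigma\setminus X)\big)^2\le C\,\cE_X(f).
\end{equation}
To see this, remove the vertices of $X$ one at a time. Each intermediate set arises from at most $2^{|X|}$ sets $\sigma$, all of comparable weight.

Let $g$ be a function of boundedly many independent uniform permutations of at most $n$ points, which changes by at most $a$ under a transposition. Exposing the values one at a time, Azuma's inequality gives
\begin{equation}\label{e:azuma}
\E e^{t(g-\E g)}\le e^{Ca^2t^2n}\qquad(t\in\mathbb R).
\end{equation}

Finally, Max-Cut is APX-hard on cubic graphs \cite{AK}. That is, for some $\eps_0>0$ it is NP-hard to estimate the maximum cut of a cubic graph $H$ within $\eps_0|H|$, where $|H|$ is the number of vertices.

\subsection{Comments and Open Problems}

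Uniqueness on $T$ alone does not make $\cC_r(T)$ tractable. For example, $\mathbb T_3$ with a leaf attached to each vertex has uniqueness for all $\lambda$, but it contains $\mathbb T_3$. We do not know whether hardness in a class of large girth is always witnessed by some periodic tree. Our hard instances are not regular, and $\lambda$ is fixed throughout, so we do not recover those aspects of \cite{SS} and \cite{JLY}. Bipartite graphs and planar graphs are not defined by finitely many forbidden induced subgraphs, and Theorem~\ref{t:dich} does not apply to them.

Section~\ref{s:main} states three intermediate theorems and derives the main results from them. They are proved in Sections~\ref{s:gadget}, \ref{s:mixing} and~\ref{s:lifts}.

\section{Proof of Theorems \ref{t:tree} and \ref{t:dich}}\label{s:main}

\begin{lemma}\label{l:wlog}
It suffices to prove Theorem~\ref{t:dich} when all members of $\mathcal F$ are connected and $\cC$ contains every subdivided claw.
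\end{lemma}

\begin{proof}
Forbidding one component of each $F\in\mathcal F$ defines a subclass of $\cC$, and there are finitely many such subclasses. Given $G\in\cC$ and $F\in\mathcal F$, look for induced copies of the components of $F$ in turn, deleting the closed neighbourhood of each copy found. The search must fail at some component. Hence $G-X$ lies in one of the subclasses for some set $X$ of bounded size. The law of $\sigma\setminus X$ is within a constant factor of the hardcore measure on $G-X$. With \eqref{e:delete} this shows that the best constant $\gamma$ for $G$ is at most $C(1+\gamma')$, where $\gamma'$ is the constant for $G-X$. So we may take for $\Lambda$ the union of the sets belonging to the subclasses. If a subclass omits a subdivided claw, its set is empty by \cite[Theorem 16]{Jerrum}.
\end{proof}

We make these two assumptions on $\cC$ from now on. Fix $r\ge d+2$ at least as large as every member of $\mathcal F$. A graph belongs to $\cC$ if and only if all its connected induced subgraphs with at most $r$ vertices do.

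\subsection{Construction of the gadget}

Define $q\in(0,1)$ by $\lambda=q/(1-q)^2$, and recode spins as
\[
x_v=(1+q)\sigma_v-q\in\{1,-q\}.
\]
A \emph{port} is a vertex of degree at most one such that all vertices within distance $r$ of it have degree at most two. A \emph{module} is a graph $G\in\cC$ together with a set $W$ of ports. It carries the hardcore measure with fugacity $q$ on $W$ and $\lambda$ elsewhere. Conditioning on some spins deletes vertices and leaves a module. With $\|\cdot\|$ the operator norm, let
\[
\chi(\lambda)=\sup_{(G,W)}\big\|\Cov(x_W)\big\|,\qquad \Lambda=\{\lambda:\chi(\lambda)=\infty\}.
\]

Take disjoint copies of a connected module with $|W|\ge3$. From now on the ports of a module are the vertices of $W$. They are at distance more than $r$ from each other, since otherwise the module would be a path. A \emph{wire} is a path with $\ell\ge r$ new interior vertices joining two ports. Add wires so that each port meets at most two. Then \emph{complete} the graph by attaching pendant paths with $L\ge r$ vertices until each port has exactly two new neighbours. The completed graph lies in $\cC$. Indeed, a connected induced subgraph with at most $r$ vertices either lies in one copy or is an induced subgraph of a subdivided claw.

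By induction on $\ell$, the sum over the interior of a wire with end spins $\sigma,\sigma'$ equals
\begin{equation}\label{e:wire}
\frac{(1-q)^{\sigma+\sigma'-\ell}}{1-q^2}\,\big(1-(-q)^\ell xx'\big).
\end{equation}
We call $-(-q)^\ell$ the \emph{coupling} of the wire. A pendant path is the case $\ell=L$, $\sigma'=0$. The two factors $(1-q)^\sigma$ at a port change its fugacity from $\lambda$ to $q$. Thus, up to an explicit constant, the weight of a configuration on the copies is the product of the module measures, times $1+J_ex x'$ for each wire $e$ of coupling $J_e$, times $1+O(q^L)$ for each pendant path.

A \emph{gadget} $\Gamma$ consists of $4N$ copies of a module, a set of wires meeting each port at most once, and two disjoint sets $V^+,V^-$ of $N$ ports each. Its measure $\nu$ is the product of the module measures, reweighted by the factors $1+J_exx'$. Put
\[
M=\frac1{2N}\Big(\sum_{v\in V^+}x_v-\sum_{v\in V^-}x_v\Big)\in[-1,1].
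\]

\begin{theorem}\label{t:gadget}
There is a locally bounded function $K(\lambda)$ such that the following holds when $\chi(\lambda)>K(\lambda)$. There are $m_*>0$, a connected module with at least three ports, and, for infinitely many $N$, gadgets built from it with wires of bounded length, such that for every $\eps>0$ and large $N$
\begin{equation}\label{e:phases}
\nu(|M|>m_*+\eps)\le e^{-c(\eps)N},\qquad \nu(|M\mp m_*|\le\eps)\ge e^{-o(N)},
\end{equation}
where $c(\eps)>0$ and the second bound holds for both signs.
\end{theorem}

\begin{theorem}\label{t:mixing}
If $\chi(\lambda)<\infty$, then $\Var f\le n^{O(1)}\cE(f)$ on all $n$-vertex graphs in $\cC$.
\end{theorem}

\begin{theorem}\label{t:lifts}
Under the hypothesis of Theorem~\ref{t:tree}, for every $r$ the mixing time is $e^{\Omega(n)}$ on an infinite sequence of graphs in $\cC_r(T)$.
\end{theorem}

\subsection{Reduction from Max-Cut}

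Assume $\chi(\lambda)>K(\lambda)$. We choose a small $\eps$, then $\delta=q^{\ell'}\le\eps$ with $\ell'$ odd and large, then $L$, and finally $N$. Constants $C$ in this subsection do not depend on these choices. Wires of coupling $\delta$ and $-q\delta$ are available.

Choose six disjoint lists of $\lfloor N/6\rfloor$ ports in each of $V^+$ and $V^-$. \emph{Slot} $a$ consists of the $a$th list of each sign. Let $k=\lfloor N/12\rfloor$. We join a slot $a\in\{1,2,3\}$ of one copy of $\Gamma$ to a slot $b\in\{4,5,6\}$ of another as follows.
\begin{itemize}
\item For lists of equal sign, join the first $k$ entries in order by wires of coupling $-q\delta$.
\item For lists of opposite sign, join the next $\lfloor qk\rfloor$ entries in order by wires of coupling $\delta$.
\end{itemize}
Put $\beta=4q\delta k$, and write the product of the factors of these wires as $\exp(-\beta MM'+\cR_{ab})$.

Fix the spins of the two copies and choose the lists uniformly at random. The sum of $J_exx'$ over the new wires has mean $-\beta MM'+O(\delta)$. So $\cR_{ab}$ has mean $O(\delta^2N)$, and it changes by $O(\delta)$ under a transposition. Apply \eqref{e:azuma} and average over the spins. It follows that we can fix the lists so that, for all nine pairs $(a,b)$,
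\begin{equation}\label{e:rem}
(\nu\otimes\nu)\big(e^{10|\cR_{ab}|}\big)\le e^{C\delta^2N}.
\end{equation}

Let $H$ have maximum degree three, and orient its edges. Take a copy of $\Gamma$ for each vertex. For each edge, join an unused slot in $\{1,2,3\}$ at its tail to an unused slot in $\{4,5,6\}$ at its head. Let $H^\Gamma\in\cC$ be the completed graph. We take $L$, independent of $N$, so that the pendant factors $1+O(q^L)$ change logarithms of weights by at most $\delta^2N|H|$. For an event $A$ determined by the port spins, let $Z(A)$ be its weight in $H^\Gamma$. Put
\[
\cS=-\sum_{uv\in E(H)}M_uM_v,\qquad \mathrm{opt}=m_*^2\big(2\,\mathrm{MaxCut}(H)-|E(H)|\big).
\]

\begin{lemma}\label{l:cut}
Let $\E$ refer to independent copies of $\nu$. There is a linear function $\kappa$ of $|H|$ and $|E(H)|$ such that
\begin{equation}\label{e:sandwich}
2\log\E[e^{\beta\cS/2};A]-C\eps\beta|H|\le\log Z(A)-\kappa\le\tfrac12\log\E[e^{2\beta\cS};A]+C\eps\beta|H|
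\end{equation}
for every $A$, and
\begin{equation}\label{e:cut}
\big|\log Z_{H^\Gamma}(\lambda)-\kappa-\beta\,\mathrm{opt}\big|\le C\eps\beta|H|.
\end{equation}
\end{lemma}

\begin{proof}
Let $\cR$ be the sum of the remainders over the edges of $H$. By \eqref{e:wire}, $\log Z(A)$ is within $\delta^2N|H|$ of $\kappa+\log\E[e^{\beta\cS+\cR};A]$. Split $E(H)$ into five matchings. Within each matching the remainders are independent, so H\"older's inequality and \eqref{e:rem} give $\E e^{2|\cR|}\le e^{C\delta^2N|H|}$. Apply Cauchy--Schwarz to $e^{\beta\cS}\cdot e^{\cR}$ and to $e^{\beta\cS/2}=e^{(\beta\cS+\cR)/2}\cdot e^{-\cR/2}$. As $\delta^2N\le C\eps\beta$, this proves \eqref{e:sandwich}.

The function $\cS$ is affine in each $M_u$, so its maximum over $[-m_*,m_*]^{V(H)}$ is $\mathrm{opt}$. Hence
\[
\cS\le\mathrm{opt}+C\eps|H|+6\,\#\{u:|M_u|>m_*+\eps\}.
\]
Choose $\delta$ so that $12\beta\le c(\eps)N$. Then \eqref{e:phases} gives $\E e^{2\beta\cS}\le2^{|H|}e^{2\beta(\mathrm{opt}+C\eps|H|)}$. For the lower bound, require each $M_u$ to be within $\eps$ of $\pm m_*$, with signs given by a maximum cut. This event has probability at least $e^{-o(N)|H|}$, and on it $\cS\ge\mathrm{opt}-C\eps|H|$. For large $N$ we obtain \eqref{e:cut}.
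\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:dich}]
Suppose $\chi(\lambda)>K(\lambda)$. Take $\eps$ small compared with $\eps_0m_*^2$, and fix $N$ large. For cubic $H$, the graph $H^\Gamma$ has $O(|H|)$ vertices and is constructed deterministically. By \eqref{e:cut}, an approximation of its partition function within $e^{cn}$, for small $c$, determines $\mathrm{MaxCut}(H)$ within $\eps_0|H|$. The real constants involved are needed only to fixed precision. This proves NP-hardness.

Next let $H$ be a single edge $uv$ and let $N\to\infty$. The graph $H^\Gamma$ has $O(N)$ vertices. By \eqref{e:sandwich} and \eqref{e:phases}, each of the events $M_u>1/N$ and $M_u<-1/N$ has weight at least $e^{\beta(m_*^2-C\eps)}$ times that of $|M_u|\le1/N$. One update changes $M_u$ by at most $1/N$, so this is a bottleneck.

Thus the conclusions of (ii) hold whenever $\chi(\lambda)>K(\lambda)$, and (i) follows from Theorem~\ref{t:mixing}. The two mixing bounds are incompatible, so $\chi(\lambda)>K(\lambda)$ forces $\chi(\lambda)=\infty$. Since $\chi$ is a supremum of continuous functions and $K$ is locally bounded, $\Lambda$ is open.
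\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:tree}]
Increasing $r$ shrinks $\cC_r(T)$. For large $r$ this class has bounded degree and is defined by finitely many forbidden induced subgraphs. Theorem~\ref{t:lifts} excludes case (i) of Theorem~\ref{t:dich}.
\end{proof}

\section{The partition function of the gadget}\label{s:gadget}

We prove Theorem~\ref{t:gadget}. Let $K$ be large and suppose $\chi(\lambda)>K$. In Lemmas~\ref{l:subset} and~\ref{l:negative} the constants depend only on $\lambda$ and are locally bounded, so the required size of $K$ is locally bounded too.

\subsection{A minimal module}

Among all modules $(G,W)$ and sets $U\subseteq W$ with $\|\Cov(x_U)\|\ge K$, choose one with $|U|$ smallest. Then $U$ lies in one component, and we may assume that $G$ is connected. Since $\Var x_w\le1$, we have $|U|\ge K\ge3$. Let $\mu$ be the law of $x_U$ and $\mu_w$ the law of $x_w$. We record three facts.
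\begin{itemize}
\item Removing a coordinate lowers the norm by at most one, so $\|\Cov(x_U)\|\le K+1$.
\item Given any nonempty set of coordinates, the covariance of the others has norm less than $K$, by minimality.
\item Each remaining coordinate has conditional variance at least some $v_0(\lambda)>0$, because the neighbour of a port is not a port.
\end{itemize}
Let $(a_w)$ be a unit top eigenvector and $f=\sum_wa_wx_w$, so that $K\le\Var f\le K+1$.

Choose an odd $\ell\ge r$ with $q^\ell\asymp K^{-3/4}$. We use wires of coupling $J_+=q^\ell$ and $J_-=-q^{\ell+1}$. Put $A_+=2q/(1+q)$, $A_-=2/(1+q)$ and $J=A_+J_+=-A_-J_-$. For a sign $s$ define
\[
\psi(s,x,y)=A_s(1+J_sxy)=A_s+sJxy .
\]
Given $x_U$, let the \emph{signals} $Y_w$ be independent, with $Y_w=(s,y)$ having probability $\frac12\mu_w(y)\psi(s,x_w,y)$. These probabilities sum to one because $A_++A_-=2$.

Consider any prior law for $x_U$. Let $m$ and $v$ be the mean and variance of $x_w$, and let $c=\Cov(f,x_w)$. Observing $Y_w=(s,y)$ shifts the mean of $f$ by
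\begin{equation}\label{e:shift}
\frac{J_sy\,c}{1+J_sy\,m},
\end{equation}
and shifts the mean of $x_w$ by the same expression with $v$ in place of $c$. On average the observation therefore lowers $\Var f$ by $\theta c^2$ and $\Cov(f,x_w)$ by $\theta cv$, where
\[
\theta=\sum_{s,y}\frac{\mu_w(y)A_sJ_s^2y^2}{2(1+J_sym)}\asymp J^2 .
\]
For $U'\subseteq U$ and $x_U\sim\mu$, put $\cV(U')=\E\Var(f\mid Y_{U'})$ and $c_w=\Cov(f,x_w\mid Y_{U'\setminus w})$.

\begin{lemma}\label{l:subset}
Let $C_1$ be a constant. If $K$ is large enough, there is $U'\subseteq U$ with
\begin{equation}\label{e:subset}
\cV(U')-J\sum_{w\in U'}(\E c_w)^2+C_1J^2\sum_{w\in U'}\E c_w^2<0 .
\end{equation}
\end{lemma}

\begin{proof}
We first compare the signals with erasures, as in \cite{PW}. Let $e(t)$ be the expected conditional variance of $f$ when each coordinate is revealed independently with probability $t\le\frac12$. By the three facts above,
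\[
-e'(t)=\frac1{1-t}\,\E\sum_{w\text{ hidden}}\frac{\Cov(f,x_w\mid\text{revealed})^2}{\Var(x_w\mid\text{revealed})}\le\frac{2(K+1)^2}{v_0}.
\]
Take $t=O(J^2)$ larger than every possible $\theta$, and replace the signals by such observations one coordinate at a time. Given all the other observations, the signal lowers the expected variance by $\theta c^2$, and its replacement lowers it by $tc^2/v\ge\theta c^2$. Hence, for every $U'$,
\[
\cV(U')\ge\cV(U)\ge e(t)\ge K-CJ^2K^2\ge K/2 .
\]

Now let $U'$ contain each coordinate independently with probability $p$, and let $\bar\E$ include this choice. The derivative of $\bar\E\cV(U')$ in $p$ is $-\sum_{w\in U}\bar\E[\theta c_w^2]$. Therefore
\begin{equation}\label{e:loo}
\int_0^1J^2\sum_{w\in U}\bar\E c_w^2\,dp\le CK .
\end{equation}
Also $\Var(f\mid Y_{U'})=\sum_wa_w\Cov(f,x_w\mid Y_{U'})$. With $v_w=\Var(x_w\mid Y_{U'\setminus w})$ this gives
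\[
\frac K2\le\sum_{w\in U}a_w\bar\E\big[c_w(1-p\theta v_w)\big]\le\Big(\sum_{w\in U}(\bar\E c_w)^2\Big)^{1/2}+CJ^2\Big(\sum_{w\in U}\bar\E c_w^2\Big)^{1/2}.
\]
So $\sum_w(\bar\E c_w)^2\ge K^2/8-CJ^4\sum_w\bar\E c_w^2$. The variable $c_w$ does not depend on whether $w\in U'$. By Jensen's inequality, the average of $\sum_{w\in U'}(\E c_w)^2$ is thus at least $p\sum_w(\bar\E c_w)^2$. Average the left side of \eqref{e:subset} over $U'$ and over uniform $p\in[0,1]$, and use \eqref{e:loo}. The result is at most $CK-JK^2/16$, which is negative because $JK^2\asymp K^{5/4}$.
\end{proof}

\subsection{Random wirings}

Fix $U'$ from Lemma~\ref{l:subset}, with $C_1$ the constant in the proof of Lemma~\ref{l:negative}. Take $2N$ left copies and $2N$ right copies of the module. Give each copy $i$ a sign $s_i$, with $N$ of each sign on each side. A \emph{wiring} $\pi$ consists of a bijection $\pi_w$ from left copies to right copies for each $w\in U'$. If $\pi_w(i)=j$, we join port $w$ of $i$ to port $w$ of $j$ by a wire of coupling $J_{s_is_j}$, and call $j$ and $i$ each other's $w$-partners. Write $\bx=(x^i)$ for the spins on the copies of $U$, and $\nu_\pi$ for their law in this gadget.

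Under $\P$, let the $x^i$ be independent with law $\mu$ and let $\pi$ be uniform and independent of them. Then $\nu_\pi$ is the conditional law of $\bx$ given $\pi$, reweighted by
\[
\Psi(\pi,\bx)=\prod_{w\in U'}\ \prod_{\pi_w(i)=j}\psi(s_is_j,x^i_w,x^j_w).
\]
For $w\in U'$ put $m_w=\frac1{2N}\sum_{i\text{ left}}s_ix^i_w$. One of these will be $M$.

The \emph{type} $\tau$ of $(\pi,\bx)$ records the empirical laws $\alpha,\alpha'$ of $(s_i,x^i)$ on the two sides. It also records, for each $w\in U'$, the empirical law $\gamma_w$ of $(s_i,x^i_w,s_j,x^j_w)$ over the wires of $\pi_w$. Let $\alpha_w,\alpha_w'$ be the two marginals of $\gamma_w$, and let $\alpha^*$ be the product of a uniform sign and $\mu$. With $D(a\|b)=\sum a\log(a/b)$, Stirling's formula gives $\E[\Psi;\tau]=\exp(2N\,\Xi(\tau)+O(\log N))$, where
\[
\Xi(\tau)=-D(\alpha\|\alpha^*)-D(\alpha'\|\alpha^*)-\sum_{w\in U'}D\big(\gamma_w\,\big\|\,\psi\cdot\alpha_w\otimes\alpha'_w\big).
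\]
This function is continuous on the compact polytope of types. If $m_w=0$, then $\psi\cdot\alpha_w\otimes\alpha'_w$ has total mass one. So among types with all $m_w=0$ we have $\Xi\le0$, with equality only at the type $\tau^*$ given by
\[
\alpha=\alpha'=\alpha^*,\qquad\gamma_w=\psi\cdot\alpha^*_w\otimes\alpha_w^* .
\]

Let $\P_\tau$ denote $\P$ conditioned on the type. Given $\bx$, each $\pi_w$ is then a fixed bijection composed on both sides with uniform permutations that preserve $(s_i,x^i_w)$. Hence \eqref{e:azuma} holds under $\P_\tau$ for any function that changes by $O(1)$ when two wires exchange partners and is invariant under permuting copies of the same side and sign. The invariance ensures that its conditional mean does not depend on $\bx$.

We now define a statistic that separates $\tau^*$ from the behaviour of $\nu_\pi$. Put
\[
\Delta_i=s_i\Big(f(x^i)-\nu_\pi\big(f(x^i)\mid x^j,\ j\ne i\big)\Big),\qquad Q=\frac1{4N}\sum_{i,j}\Delta_i\Delta_j ,
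\]
where the sum is over ordered pairs of copies that are equal or joined by a wire. For any other pair, $\Delta_j$ does not depend on $x^i$, so $\nu_\pi(\Delta_i\Delta_j)=0$. Thus for every wiring
\begin{equation}\label{e:square}
\nu_\pi(Q)=\frac1{4N}\,\nu_\pi\Big(\big(\textstyle\sum_i\Delta_i\big)^2\Big)\ge0 .
\end{equation}

\begin{lemma}\label{l:negative}
As $N\to\infty$ and $\tau\to\tau^*$, the mean $\E_\tau Q$ converges to a constant $b<0$.
\end{lemma}

\begin{proof}
Double wires are negligible in the limit. A random copy $i$ has $x^i\sim\mu$, and the pairs $(s_is_j,x^j_w)$ read from its partners are distributed as the signals $Y_{U'}$. The conditional law of $x^i$ under $\nu_\pi$ is exactly the posterior given these signals. So the diagonal terms contribute $\cV(U')$.

The two ends of a random wire of $\pi_w$ have the following limiting law. Take two independent copies of $(x_U,Y_{U'\setminus w})$ and a uniform sign $s=s_is_j$. Then reweight by $A_s(1+J_sxx')$, where $x,x'$ are the two spins at $w$. Before reweighting, condition on both sets of signals. Let $m,v,c$ and $m',v',c'$ be the conditional moments as in \eqref{e:shift}, and let $\bar f,\bar f'$ be the conditionally centred values of $f$. Then
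\[
\Delta_i\Delta_j=s\Big(\bar f-\frac{J_sx'c}{1+J_sx'm}\Big)\Big(\bar f'-\frac{J_sxc'}{1+J_sxm'}\Big).
\]
The first bracket times $1+J_sxx'$ has mean zero for each configuration of the second copy, so we may drop $\bar f'$. After that we may replace $\bar f$ by its conditional mean given $x$, which is $c(x-m)/v$. The conditional expectation of $A_s(1+J_sxx')\Delta_i\Delta_j$ is therefore
\[
-Jcc'\;\E\Big[(1+J_sxx')\Big(\frac{x-m}v-\frac{J_sx'}{1+J_sx'm}\Big)\frac x{1+J_sxm'}\Big]=-Jcc'\,(1+O(J)).
\]
Here we used $sA_sJ_s=J$, $\E[(x-m)x]=v$ and $\E|x-m|\le2v$. Since $c$ and $c'$ are independent copies of $c_w$, the wires of $\pi_w$ contribute at most $-J(\E c_w)^2+C_1J^2\E c_w^2$, with $C_1$ depending only on $\lambda$. Now apply \eqref{e:subset}.
\end{proof}

\subsection{Planting}

\begin{proof}[Proof of Theorem~\ref{t:gadget}]
Constants may now depend on the module. For $\eta>0$ let
\[
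\mathcal B=\{\max_w|m_w|\le\eta,\ Q>b/2\}.
\]
By Lemma~\ref{l:negative} and \eqref{e:azuma} applied to $NQ$, there are $c_1>0$ and a neighbourhood $\mathcal N$ of $\tau^*$ such that $\P_\tau(Q>b/2)\le e^{-c_1N}$ for $\tau\in\mathcal N$ and large $N$. Choose $\eta$ so small that, among types with $\max_w|m_w|\le\eta$, the function $\Xi$ is at most $c_1/4$, and is negative and bounded away from zero outside $\mathcal N$. There are polynomially many types and $\Psi$ is constant on each. Hence
\[
\E[\Psi;\mathcal B]\le e^{-c_2N}.
\]

The types invariant under reversing all the signs $s_i$ form a rational polytope containing $\tau^*$. So along a sequence of $N$ there are realizable invariant types $\tau_N\to\tau^*$, and $\E[\Psi;\tau_N]=e^{o(N)}$. Draw $\pi$ from its marginal under $\P_{\tau_N}$. This law has density $\E[\Psi;\tau_N\mid\pi]/\E[\Psi;\tau_N]$ with respect to the uniform one. Since $\nu_\pi(\mathcal B)\le\E[\Psi;\mathcal B\mid\pi]/\E[\Psi;\tau_N\mid\pi]$, we get
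\[
\E_{\tau_N}\nu_\pi(\mathcal B)\le\frac{\E[\Psi;\mathcal B]}{\E[\Psi;\tau_N]}\to0 .
\]
As $Q$ is bounded, \eqref{e:square} gives $\nu_\pi(Q>b/2)\ge c_3>0$ for every $\pi$. So with high probability
\begin{equation}\label{e:broken}
\nu_\pi\big(\max_w|m_w|>\eta\big)\ge c_3/2 .
\end{equation}

The functions $\phi_{w,N}(t)=N^{-1}\log\nu_\pi(e^{tNm_w})$ are convex and $1$-Lipschitz, and vanish at $0$. Reversing all signs preserves the couplings and the type $\tau_N$, and negates $m_w$. Hence $\phi_{w,N}(t)$ and $\phi_{w,N}(-t)$ have the same mean. By \eqref{e:azuma} their difference tends to zero in probability. We can therefore choose a subsequence, deterministic wirings and one $w$ such that $\phi_{w,N}$ converges to an even convex function $\phi$ and, by \eqref{e:broken}, $\nu_\pi(|m_w|>\eta)$ stays bounded away from zero. It follows that $\phi(t)\ge\eta|t|$.

Let $V^\pm$ be the ports $w$ of the left copies with sign $\pm$, so that $M=m_w$. Put $m_*=\phi'(0+)\ge\eta$. The first bound in \eqref{e:phases} is Chernoff's bound with small $t$. Suppose that $\nu(M\ge m_*-\eps)\le e^{-cN}$ along a subsequence. Then for small $t>0$
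\[
\phi(t)\le\max\{(m_*-\eps)t,\ t-c\}<m_*t,
\]
contrary to convexity. So $\nu(M\ge m_*-\eps)\ge e^{-o(N)}$. Subtracting the upper tail gives the second bound in \eqref{e:phases} for $m_*$. The argument for $-m_*$ is the same.
\end{proof}

\section{Rapid mixing from bounded susceptibility}\label{s:mixing}

We prove Theorem~\ref{t:mixing}. Constants depend on $d$, $r$ and $\lambda$. Put $R=r+2$.

\subsection{Turning a vertex into a port}

Let $(G,W)$ be a module and $v\notin W$. Let $I$ be the ball of radius $R$ about $v$, and $\partial$ the set of vertices at distance exactly $R$. For each nonempty independent set $A\subseteq\partial$, fix a shortest path $P_A$ from $v$ to a vertex $u_A$ that is at distance $R-1$ and has a neighbour in $A$.

Define an observation $O_v$ of $\sigma$ as follows. Choose and announce a uniformly random independent set $A\subseteq\partial$. If $A$ is empty, reveal $\sigma_I$. Otherwise reveal $\sigma$ on $I\setminus(P_A\cup A)$, together with a bit that equals $1$ with probability $(1-q/\lambda)\sigma_v$.

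A bit equal to $1$ reveals that $v$ is occupied. A bit equal to $0$ changes the fugacity of $v$ to $q$. Delete the revealed vertices and the neighbours of the occupied ones. If $v$ survives, it is a port, because all surviving vertices within distance $R-1$ of it lie on the induced path $P_A$. So the posterior given $O_v$ is again the measure of a module, in which $v$ has been deleted or added to $W$.

\begin{lemma}\label{l:local}
For every $f$,
\[
\Var\big(\E[f\mid\sigma_I]\big)\le C\,\E\big[\Cov(f,\sigma_v\mid O_v)^2\big]+C\,\cE_I(f).
\]
\end{lemma}

\begin{proof}
By \eqref{e:delete} we may replace $f$ by $f(\sigma\setminus I)$ in the variance and the covariance, at the cost of the last term. The Markov property then gives $\E[f\mid\sigma_I]=g(\sigma\cap\partial)$ for some function $g$. We may assume $g(\emptyset)=0$.

For nonempty $A$, consider the outcome in which $A$ is announced and all revealed spins and the bit are zero. Its probability is bounded below. Under the corresponding posterior $\nu_A$ we have $\sigma\cap\partial\subseteq A$, and so
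\[
\Cov_{\nu_A}(f,\sigma_v)=\sum_{A'\subseteq A}g(A')\,\Cov_{\nu_A}\big(\mathbf 1\{\sigma\cap\partial=A'\},\sigma_v\big).
\]
The vertex $u=u_A$ separates $v$ from $A$, and it is empty when $A\subseteq\sigma$. Hence the coefficient of $g(A)$ equals
\[
-\nu_A(A\subseteq\sigma)\,\nu_A(\sigma_u=1)\,\big[\nu_A(\sigma_v=1\mid\sigma_u=1)-\nu_A(\sigma_v=1\mid\sigma_u=0)\big].
\]
The first two factors are bounded below. Up to sign, the bracket is a product of $R-1$ conditional occupation probabilities along $P_A$, each bounded below. Thus
\[
|g(A)|\le C\,|\Cov_{\nu_A}(f,\sigma_v)|+C\max_{A'\subsetneq A}|g(A')|.
\]
Induction on $|A|$ bounds $\max g^2$ by $C\,\E[\Cov(f,\sigma_v\mid O_v)^2]$.
\end{proof}

\subsection{The loss of variance}

\begin{proof}[Proof of Theorem~\ref{t:mixing}]
Let $(G,W)$ be a module with at most $n$ vertices. Let $S$ be a set of $m$ vertices outside $W$ at pairwise distances greater than $2R+1$. Make the observations $O_v$, $v\in S$, independently given $\sigma$. None of them alters the ball of radius $R$ about another vertex of $S$. For $X\subseteq S$ the posterior given $O_X$ is a module in which the surviving vertices of $X$ are ports. By Cauchy--Schwarz and the definition of $\chi$,
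\begin{equation}\label{e:ports}
\sum_{v\in X}\Cov(f,\sigma_v\mid O_X)^2\le\chi\,\Var(f\mid O_X).
\end{equation}

Let $X$ be a uniformly random $k$-subset of $S$, let $v$ be uniform in $X$, and put $\cV_k=\E\Var(f\mid O_X)$. The observation $O_v$ depends only on the spins in the ball $I$ about $v$ and on independent randomness. Lemma~\ref{l:local}, applied to the posterior given $O_{X\setminus v}$, therefore gives
\begin{align*}
\cV_{k-1}-\cV_k&\le\E\Var\big(\E[f\mid\sigma_I,O_{X\setminus v}]\,\big|\,O_{X\setminus v}\big)\\
&\le C\,\E\big[\Cov(f,\sigma_v\mid O_X)^2\big]+\frac Cm\,\cE(f)\ \le\ \frac{C\chi}k\,\cV_k+\frac Cm\,\cE(f).
\end{align*}
In the second step we used that the balls are disjoint and that conditioning does not increase the terms of $\cE(f)$ on average. The last step is \eqref{e:ports}, since $v$ is uniform in $X$. As $\prod_{k\le m}(1+C\chi/k)\le(en)^{C\chi}$, we conclude that
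\begin{equation}\label{e:stage}
\Var f\le(en)^{C\chi}\big(\E\Var(f\mid O_S)+C\,\cE(f)\big).
\end{equation}

Now start from $G\in\cC$ with $W=\emptyset$. Colour the vertices with boundedly many colours so that vertices of the same colour are at distance greater than $2R+1$. For each colour in turn, apply \eqref{e:stage} to the surviving vertices of that colour in the current posterior. At the end every surviving vertex is a port and has degree at most one. The final measure is a product over components with at most two vertices, so it satisfies $\Var f\le C\cE(f)$ by tensorization. Only boundedly many stages were used, and the theorem follows.
\end{proof}

\section{Non-uniqueness on the tree and random lifts}\label{s:lifts}

We prove Theorem~\ref{t:lifts}. Passing to a finite cover, we may assume that $T$ is the universal cover of a simple bipartite graph $B_0$ of girth greater than $r$. Any graph of girth greater than $r$ with a locally injective homomorphism to $B_0$ lies in $\cC_r(T)$.

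Summing out a pendant tree only changes the fugacity at the vertex where it is attached. We do this throughout, and restore the trees at the end; a bottleneck defined by the remaining spins is unaffected. In this way $B_0$ is replaced by its $2$-core $B$, with fugacities $\lambda_v>0$ and degrees $d_v\ge2$. By non-uniqueness $B$ is neither empty nor a cycle, so its non-backtracking matrix is irreducible.

\subsection{The first moment}

The definitions in this subsection apply to any finite bipartite graph $B$ without isolated vertices and with positive fugacities. A random $n$-lift of $B$ replaces each vertex by $n$ copies and each edge by an independent uniform perfect matching. For an independent set $\sigma$ of the lift, let $p_v(\sigma)$ be the occupied fraction of the copies of $v$. By Stirling's formula, the expected weight of the sets with density vector $p$ is $e^{n\Phi(p)+O(\log n)}$, where
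\[
\Phi(p)=\sum_v\big(p_v\log\lambda_v-(d_v-1)\mathcal H(p_v,1-p_v)\big)+\sum_{uv\in E(B)}\mathcal H(p_u,p_v,1-p_u-p_v)
\]
and $\mathcal H$ is entropy. This is the Bethe functional, defined for $p\ge0$ with $p_u+p_v\le1$ on edges. Ruozzi \cite[Corollary 4.2 and Section 4.2]{Ruozzi} proved that the hardcore partition function of a bipartite graph is at least the exponential of the maximum of its Bethe functional. In particular, every $n$-lift of $B$ satisfies
\begin{equation}\label{e:ruozzi}
Z\ge e^{n\max\Phi}.
\end{equation}

The tree recursion acts on log-odds $h_{uv}$ indexed by directed edges. With $\xi=e^h/(1+e^h)$ it is
\[
F(h)_{uv}=\log\lambda_u+\sum_{w\sim u,\,w\ne v}\log(1-\xi_{wu}).
\]
When discussing order and Jacobians, we reverse the sign of the coordinates leaving one side of $B$. Then $F$ is increasing and analytic, with bounded orbits, and its Jacobian is the non-backtracking matrix weighted by $\xi$. The two extreme boundary conditions on the universal cover converge to the largest and smallest fixed points $h^+$ and $h^-$. Non-uniqueness means that $h^+\ne h^-$. Let $p^\pm$ be the corresponding vertex marginals.

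For $p$ in the interior of the domain of $\Phi$, define $h$ by $\xi_{uv}=p_u/(1-p_v)$. In the original signs, differentiation gives
\begin{equation}\label{e:grad}
F(h)_{uv}-h_{uv}=\partial_u\Phi(p).
\end{equation}
The marginals of a fixed point satisfy $\xi_{uv}=p_u/(1-p_v)$, so fixed points correspond to interior critical points of $\Phi$. Let $\rho(h)$ be the spectral radius of the Jacobian. Part (a) below is a version of a result in \cite{WF}.

\begin{lemma}\label{l:fixed}
{\rm(a)} A fixed point with $\rho<1$ corresponds to a strict local maximum of $\Phi$.

{\rm(b)} If the non-backtracking matrix is irreducible, then $\rho(h^+)\le1$ and $h^+$ is an isolated fixed point.
\end{lemma}

\begin{proof}
(a) Consider the points $tp$ with $0<t\le1$. The associated $\xi_{uv}$ increase with $t$, so $\rho<1$ throughout. By \eqref{e:grad}, a null vector of the Hessian of $\Phi$ at $tp$ would give a fixed vector of the Jacobian. That vector is nonzero, since $(p_u,p_v)\mapsto(\xi_{uv},\xi_{vu})$ is a local diffeomorphism. So the Hessian is never singular. It is negative definite for small $t$, and hence for $t=1$.

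(b) Let $z>0$ be the Perron vector at $h^+$. If $\rho>1$, then $F(h^++tz)\ge h^++tz$ for small $t>0$, and iteration produces a larger fixed point. If $\rho<1$, isolation follows from the inverse function theorem. If $\rho=1$, this eigenvalue is simple. By the analytic implicit function theorem, the nearby fixed points then lie on a curve $h^++tz+O(t^2)$ and correspond to the zeros of an analytic function of $t$. By maximality of $h^+$, this function does not vanish for small $t>0$. So its zero at $t=0$ is isolated.
\end{proof}

\subsection{The second moment}

\begin{lemma}\label{l:second}
For every $\eps>0$, with high probability the independent sets of a random $n$-lift with $|p(\sigma)-p^+|<\eps$ have total weight at least $e^{n\Phi(p^+)-o(n)}$. The same holds for $p^-$.
\end{lemma}

\begin{proof}
Since $p^+$ is an interior critical point, there is a constant $\Theta$ such that $\Phi(p)-\Theta|p-p^+|^2$ has its unique maximum at $p^+$. For a lift $G$ put
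\[
\tilde Z=\sum_\sigma\Big(\prod_{v\in\sigma}\lambda_v\Big)e^{-\Theta n|p(\sigma)-p^+|^2},
\]
so that $\E\tilde Z=e^{n\Phi(p^+)+o(n)}$. Under $\hat\P$, draw $G$ with density $\tilde Z/\E\tilde Z$, and then draw $\sigma,\sigma'$ independently with probabilities proportional to the terms of $\tilde Z$. Then $p(\sigma)\to p^+$ in probability. Given $\sigma$, the graph is uniform among the lifts in which $\sigma$ is independent, so it is locally tree-like with high probability.

Fix an edge $e$ of $B$ and choose two independent uniform edges $e_1,e_2$ above it. Condition on $G$ and on $\sigma$ outside their neighbourhoods of radius $R$. Changing the spins inside alters the exponent of the penalty by $O(|p(\sigma)-p^+|+1/n)=o(1)$. So the conditional law inside is asymptotically the hardcore measure on two disjoint trees with boundary conditions.

Consider the conditional marginal of an endpoint of $e_i$ above $v$. By monotonicity it is at most $p_v^++o_R(1)$ if $v$ is on one side of $B$, and at least $p^+_v-o_R(1)$ if $v$ is on the other. Its mean is $\hat\E p_v(\sigma)=p_v^++o(1)$. It therefore converges to $p^+_v$ in probability as $n\to\infty$ and then $R\to\infty$. The law of the spins on an edge is determined by its two marginals; call the limit $\mu_e^+$. The same applies to $\sigma'$. Hence the restrictions of $\sigma$ and $\sigma'$ to $e_1$ and $e_2$ converge to four independent samples from $\mu_e^+$. By Chebyshev's inequality, the empirical law of $(\sigma,\sigma')$ on the edges above $e$ converges in probability to $\mu_e^+\otimes\mu_e^+$.

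Let $Z_2$ be the contribution to $\tilde Z^2$ of the pairs whose empirical laws are within $\eps_n$ of these products for all $e$, where $\eps_n\to0$ slowly. The first moment exponent for pairs is the analogue of $\Phi$ with joint entropies. It is continuous and equals $2\Phi(p^+)$ at the product laws. So $\E Z_2\le e^{2n\Phi(p^+)+o(n)}$. The event
\[
\mathcal A=\{Z_2\ge\tilde Z^2/2,\ \tilde Z\ge\E\tilde Z/2\}
\]
has $\hat\P(\mathcal A)\ge\frac12-o(1)$. By Cauchy--Schwarz,
\[
\big(\hat\P(\mathcal A)\,\E\tilde Z\big)^2=\E[\tilde Z;\mathcal A]^2\le2\,\P(\mathcal A)\,\E Z_2 ,
\]
and so $\P(\mathcal A)\ge e^{-o(n)}$. Adding or removing an edge changes $\log\tilde Z$ by $O(1)$, since an independent set can be repaired by dropping one vertex. By \eqref{e:azuma}, $\log\tilde Z\ge n\Phi(p^+)-o(n)$ with high probability. By Markov's inequality, the terms with $|p(\sigma)-p^+|\ge\eps$ contribute exponentially less. Exchanging the two sides of $B$ gives the statement for $p^-$.
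\end{proof}

\subsection{The bottleneck}

\begin{proof}[Proof of Theorem~\ref{t:lifts}]
Suppose that $p^+$ is a strict local maximum of $\Phi$. For small $\eps$, Markov's inequality shows that with high probability the shell $\eps\le|p(\sigma)-p^+|\le2\eps$ has weight at most $e^{n(\Phi(p^+)-c)}$. With Lemma~\ref{l:second}, it also shows that the inside has weight $e^{n\Phi(p^+)+o(n)}$. We obtain a bottleneck as soon as the outside has weight at least $e^{n\Phi(p^+)-o(n)}$.

Exchanging the sides of $B$ if necessary, assume $\Phi(p^+)\le\Phi(p^-)$. If $\Phi(p^+)=\max\Phi$, then $p^+$ is a strict local maximum by Lemma~\ref{l:fixed}(b). Lemma~\ref{l:second} for $p^-\ne p^+$ supplies the weight outside the shell.

Otherwise $\Phi(p^+)<\max\Phi$, and we modify the base graph to make $p^+$ stable. Take a connected $k$-lift of $B$. Its non-backtracking matrix is irreducible, and its largest fixed point is the lift of $h^+$. Delete one edge $uv$, multiply $\lambda_u$ by $1-\xi^+_{vu}$, and multiply $\lambda_v$ by $1-\xi^+_{uv}$. The new graph has three properties.
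\begin{itemize}
\item The restriction of $h^+$ is its largest fixed point. It is a fixed point by construction. A larger one, extended by $h^+$ on the deleted edge, would satisfy $F(h)\ge h$, contradicting the maximality of $h^+$.
\item This fixed point has $\rho<1$. Its Jacobian is a proper principal submatrix of an irreducible matrix of spectral radius at most one.
\item For large $k$, the Bethe functional at this fixed point is below its maximum. Before the deletion the gap was at least $k(\max\Phi-\Phi(p^+))$, and the functional has changed by $O(1)$ uniformly in $k$.
\end{itemize}

We now replace the two multipliers by finite trees. At $u$ and at $v$, attach the branch of the universal cover that was cut off, truncated at a large depth whose parity gives the plus boundary condition. The resulting multipliers converge to the ones above as the depth grows. The largest fixed point converges as well: a nearby fixed point exists by the implicit function theorem, and every limit of fixed points is a fixed point. So at some finite depth we obtain a graph $B'$ whose largest fixed point has $\rho<1$ and does not maximize the Bethe functional. On random lifts of $B'$, Lemma~\ref{l:fixed}(a) gives the strict local maximum, and \eqref{e:ruozzi} supplies the weight outside the shell.

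In both cases, restore the pendant trees. The lifts then have fugacity $\lambda$ everywhere, $O(n)$ vertices, girth greater than $r$, and a locally injective homomorphism to $B_0$. They lie in $\cC_r(T)$ and with high probability have a bottleneck.
\end{proof}

\end{document}
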